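# Exact Reformulations over $f$-Divergence Neighborhoods: How Many Expectations Are Needed?

Claude

*Autonomous unpublished manuscript*

**Abstract.** When $g$ is convex, duality turns the worst case of $E_Q[\psi]-g(E_Q[\phi])$ over an $f$-divergence neighborhood into a minimization problem containing one expectation under the baseline model. We determine what happens without convexity. We allow any minimization formula, convex or not and with arbitrarily many variables, that is valid for all finitely supported baseline laws of $(\psi,\phi)$, and we count its expectations. Let $g$ be locally Lipschitz and consider a nontrivial neighborhood defined by relative entropy, an $\alpha$-divergence, or total variation. We prove that the least possible count equals the largest number of points at which a strictly concave function can touch $g$ from below. If $g$ is $C^1$, the count is one for convex $g$ and infinite otherwise; this holds for all nontrivial neighborhoods with $f$ finite on an interval $(0,b)$, $b>1$. In particular, the worst case of an expected cost minus a variance, or plus a covariance, has no such formula. For relative entropy and $\alpha>1$, the same is true of central moment penalties of order at least three. For relative entropy and quadratic $g$ with $j\ge1$ negative eigenvalues, the best error achievable with $m$ expectations, when $E_Q[\phi]$ stays in the unit ball, is of order $m^{-2/j}$.

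## 1 Introduction

Distributionally robust optimization (DRO) guards a decision $x$ against errors in a baseline model $P$ by solving

$$\textbf{(DRO)}\qquad \min_{x}\ \sup_{Q\in\mathcal U(P)}H[Q,x],\qquad \mathcal U(P)=\{Q:D_f(Q,P)\le\eta\}.$$

The usual approach replaces the supremum by a minimization in which $P$ enters through a few expectations. That minimization merges with the one over $x$, its expectations can be estimated from samples of $P$, and each feasible point certifies an uncertainty quantification bound.

For expected values this reformulation is classical [1, 4, 6]. Birrell [5] extended it to

$$V_g(P)=\sup_{Q\in\mathcal U(P)}\{E_Q[\psi]-g(E_Q[\phi])\},\tag{1}$$

where $\psi$ is real valued, $\phi$ is $\mathbb R^k$-valued, and $g$ is convex. Under smoothness, growth and integrability conditions, [5, Theorem 2] gives

$$V_g(P)=\inf_{\lambda>0,\beta,\nu}\left\{g^*(\nu)+\beta+\eta\lambda+\lambda E_P[f^*((\psi-\nu\cdot\phi-\beta)/\lambda)]\right\}.\tag{2}$$

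The choice $\psi=\rho+\phi^2$, $g(z)=z^2$ yields the tight upper bound on $E_Q[\rho]+\operatorname{Var}_Q[\phi]$. The corresponding lower bound leads to $g(z)=-z^2$, and a covariance leads to $g(z)=z_1z_2$. Neither is convex. Does some other formula cover these cases?

Concavity of the objective in $Q$ underlies many other results for nonlinear objectives; see [13, 17, 20] and the recent papers [10, 11]. For distortion functionals over Wasserstein balls, [15] decides when one particular convexification is exact. We know of no earlier result that identifies the objectives (1) for which *some* reformulation exists. To pose that question we use a broad definition.

**Definition 1.** An *$m$-term formula*, $m\geq1$, is a functional

$$W(P)=\inf_{\theta\in\Theta}\Phi\big(\theta,E_P[L_1(\theta,\psi,\phi)],\dots,E_P[L_m(\theta,\psi,\phi)]\big),\tag{3}$$

where $\Theta$ is any set, the $L_i$ are any $(-\infty,\infty]$-valued functions, and $\Phi$ is any extended real-valued function. These may depend on $f,\eta,g$ but not on $P$. The formula is *exact* if $W=V_g$ for every finitely supported law of $(\psi,\phi)$. Let $m(g)$ be the least $m$ for which an exact formula exists, with $m(g)=\infty$ if there is none.

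No convexity, continuity or attainment is required. Since $\Phi$ may equal $+\infty$, the definition includes expectation constraints and conic programs whose coefficients are expectations. Since $\theta$ may be a function of the outcome, it also includes programs with separate variables for each scenario. In that case $m$ counts the weighted sums that couple the scenarios.

Define the *contact number*

$$N(g)=\sup\big\{\#\{z:u(z)=g(z)\}\ :\ u:\mathbb R^k\to\mathbb R\text{ strictly concave},\ u\le g\big\}.$$

Our main result is the identity

$$m(g)=N(g).\tag{4}$$

It holds for locally Lipschitz $g$, at every nontrivial radius, for a class of divergences containing relative entropy, all $\alpha$-divergences and total variation. Within this class the answer depends on neither the divergence nor the radius. For $C^1$ functions we show that $m(g)$ is finite only when $g$ is convex. Thus, among smooth $g$, the convexity hypothesis in (2) is necessary for any formula of the form (3). The assumptions are listed in Theorem 1, which is proved in Section 3.

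Two earlier ideas enter the proof. Perturbing a distribution while preserving finitely many expectations is the standard source of lower bounds in property elicitation [8, 9, 18]. There the perturbations stay in a level set of the functional, whereas (3) only keeps them in a sublevel set. The number $N(g)$ is a functional analogue of the facet number of maximal $S$-free sets [2], and our upper bound is in the spirit of the optimality certificates of [3]. Those works bound the size of polyhedral certificates. The lower bound in (4) shows that arbitrary nonlinear integrands do no better, even though the convex sets involved are restricted to moment sets of a single $f$-divergence at a single radius.

### 1.1 A Formal Argument

Suppose that $P$ has $N$ distinct worst-case models. Near $P$, the function $V_g$ is then a maximum of $N$ branches, with gradients of the form

$$\lambda_if^*((\psi-\nu_i\cdot\phi-\beta_i)/\lambda_i),\qquad i=1,\dots,N.\tag{5}$$

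Fix an optimal $\theta$ in (3). A perturbation of $P$ that preserves the $m$ expectations cannot increase $V_g$, and neither can its negative. Each function (5) therefore lies in the span of $1,L_1(\theta,\cdot),\dots,L_m(\theta,\cdot)$. Non-polynomial ridge functions with different directions are linearly independent (see [16]), which suggests $m\ge N$.

The main difficulty is to construct a baseline with $N$ exact ties and enough atoms to detect this independence, with $f$ and $\eta$ fixed. We also have to allow for non-attainment and for nonsmooth $f$ and $g$.

### 1.2 Background on $f$-Divergences

Throughout, $\eta>0$ and $f\in\mathcal F_1(0,b)$ in the notation of [5]. That is, $1<b\le\infty$, $f$ is convex and finite on $(0,b)$, and $f(1)=0$. We extend $f$ by its limits at the endpoints and by $+\infty$ elsewhere. Then $D_f(Q,P)=E_P[f(dQ/dP)]$ if $Q\ll P$, and $D_f(Q,P)=\infty$ otherwise. Adding a multiple of $t-1$ to $f$ leaves $D_f$ unchanged, so in proofs we take $f\ge0$.

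For $0<p<1$ put

$$d_f(q,p)=pf\Big(\frac qp\Big)+(1-p)f\Big(\frac{1-q}{1-p}\Big),\qquad w(p)=\max\{q\in[0,1]:d_f(q,p)\le\eta\}.$$

This worst-case probability is familiar from robust chance constraints [12]. Since $d_f$ is jointly convex and $p\le w(p)\le1$, the function $w$ is concave and nondecreasing. Jensen's inequality gives

$$Q(A)\le w(P(A))\qquad\text{for }Q\in\mathcal U(P).\tag{6}$$

Conversely, each value of $Q(A)$ in $[P(A),w(P(A))]$ is attained by a $Q\in\mathcal U(P)$ with constant density on $A$ and on $A^c$.

We call the neighborhoods *nontrivial* if $w(0+)<1$. Otherwise, for finitely supported $P$, the set $\mathcal U(P)$ contains every $Q\ll P$. We will use two further conditions:

- **(SV)** $w(2p)/w(p)\to1$ as $p\to0$.
- **(L0)** $f$ is Lipschitz on $[0,1]$.

Relative entropy satisfies (SV), because $w(p)\sim\eta/\log(1/p)$. So does every $f$ with $\lim_{t\to\infty}f(t)/t<\infty$, because then $w(0+)>0$. This covers total variation, reverse relative entropy, and $f_\alpha(t)=(t^\alpha-1)/(\alpha(\alpha-1))$ for $\alpha<1$, $\alpha\neq0$. For $\alpha>1$ we have $w(p)\sim Cp^{1-1/\alpha}$, so (SV) fails, but (L0) holds. Every radius is nontrivial for relative entropy and for $\alpha>1$. For $0<\alpha<1$, nontriviality means $\eta<1/(\alpha(1-\alpha))$.

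We write $\xi=(\psi,\phi)$ and $G(y,z)=y-g(z)$, so that the objective in (1) is $G(E_Q[\xi])$. Both $V_g$ (by Jensen's inequality) and $W$ depend only on the law of $\xi$. We may therefore specify a baseline by a probability vector on a finite set $\Omega$ and a map $\xi:\Omega\to\mathbb R^{1+k}$, which need not be injective.

## 2 The Size of Exact Reformulations

**Theorem 1.** *Suppose:*

*i. $f\in\mathcal F_1(0,b)$, $\eta>0$, and $w(0+)<1$.*

*ii. $g:\mathbb R^k\to\mathbb R$ is locally Lipschitz.*

*Then:*

1. *$m(g)\le N(g)$. More precisely, if $N=N(g)<\infty$, then for every $P$ with $\sup_{Q\in\mathcal U(P)}E_Q|\xi|<\infty$,*
$$V_g(P)=\inf\ \max_{i\le N}\left\{c_i+\beta_i+\eta\lambda_i+\lambda_iE_P[f^*((\psi-\nu_i\cdot\phi-\beta_i)/\lambda_i)]\right\}.\tag{7}$$
*The infimum is over $\lambda_i>0$, $\beta_i,c_i\in\mathbb R$ and $\nu_i\in\mathbb R^k$ such that $\min_i(\nu_i\cdot z-c_i)\le g(z)$ for all $z$.*

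2. *If (SV) or (L0) holds, then $m(g)=N(g)$, whether finite or infinite.*

3. *If $g$ is $C^1$, then $m(g)=N(g)=1$ when $g$ is convex, and $m(g)=N(g)=\infty$ when it is not. Neither (SV) nor (L0) is needed here.*

**Remark 1.** For $N=1$ the constraint in (7) reads $c_1\ge g^*(\nu_1)$, and we recover (2). For $N>1$ the problem (7) need not be convex.

**Remark 2.** The lower bounds concern formulas valid for all finitely supported laws of $(\psi,\phi)$, as (2) is. They do not exclude reformulations for restricted baselines or costs, or representations with an outer maximization. They are not bounds on running time. For nonsmooth $g$ and divergences satisfying neither (SV) nor (L0), such as $f(t)=t^2+1/t-2$, we do not determine $m(g)$ in general.

We give some consequences and two companion results before turning to the proof.

### 2.1 Variances, Covariances and Norms

The substitutions $\psi=\rho-\phi^2$ and $\psi=\rho+\phi_1\phi_2$ are invertible. Hence, under assumption (i), part 3 shows that neither

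$$\sup_{Q\in\mathcal U(P)}\{E_Q[\rho]-\operatorname{Var}_Q[\phi]\}\quad\text{nor}\quad\sup_{Q\in\mathcal U(P)}\{E_Q[\rho]+\operatorname{Cov}_Q[\phi_1,\phi_2]\}$$

has an exact formula with finitely many terms. In particular, the dual formula for the upper bound on $E_Q[\rho]+\operatorname{Var}_Q[\phi]$ has no counterpart for the lower bound.

Nonsmooth objectives give intermediate values. A strictly concave minorant touches a convex function at most once, so a minimum of $n$ convex functions has $N(g)\le n$. Testing with $u(z)=\text{const}-|z|^2/2$ then gives, under the assumptions of part 2,

$$m(-\|\cdot\|_\infty)=2k,\qquad m(-\|\cdot\|_1)=2^k,\qquad m(-\|\cdot\|_2)=\infty\quad(k\ge2).$$

Thus the worst case of $E_Q[\psi]+\sum_{i\le k}|E_Q[\phi_i]|$ needs exactly $2^k$ expectations.

Splitting $g$ into convex pieces is not always optimal. The function $g(z)=\operatorname{dist}(z,\mathbb Z)$ is not a finite minimum of convex functions, yet $N(g)=2$. Indeed, contacts with $z'-z>1$ would give $u(z+1)+u(z'-1)>g(z+1)+g(z'-1)$. Each interval $[n-\frac12,n+\frac12]$ holds at most one contact, so $N(g)\le2$, and $u(z)=z(1-z)$ gives equality.

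### 2.2 Higher Central Moments

For higher central moments the vector of statistics is confined to a curve, so Theorem 1 does not apply directly. The method still shows that the variance is exceptional.

**Theorem 2.** *Suppose:*

*i. $D_f$ is relative entropy or an $\alpha$-divergence with $\alpha>1$, and $\eta>0$.*

*ii. $r\ge3$ is an integer.*

*Then no $m$-term formula, for any $m$, equals*
$$\sup_{Q\in\mathcal U(P)}\{E_Q[\rho]+E_Q[(\phi-E_Q[\phi])^r]\}$$
*for all finitely supported laws of $(\rho,\phi)\in\mathbb R^2$.*

### 2.3 Approximate Reformulations: Relative Entropy

Let $\mathcal P_1$ be the set of finitely supported baselines such that $|E_Q[\phi]|\le1$ for all $Q\in\mathcal U(P)$.

**Theorem 3.** *Suppose:*

*i. $D_f$ is relative entropy and $\eta>0$.*

*ii. $g\in C^1(\mathbb R^k)$, $\Pi$ is an orthogonal projection of rank $j\ge1$, and $0<A\le B$.*

*iii. $g(z)+B|\Pi z|^2$ is convex on $\mathbb R^k$, and $g(z)+A|z|^2$ is concave on the unit ball of the range of $\Pi$.*

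*Then, with an absolute constant $c>0$, for every $m\ge1$,*
$$\frac{cA}{4+\eta}\,m^{-2/j}\ \le\ \inf_W\sup_{P\in\mathcal P_1}|W(P)-V_g(P)|\ \le\ 9B\,m^{-2/j},$$
*where $W$ ranges over $m$-term formulas. A convex program in $m(k+2)$ variables achieves the upper bound.*

The theorem applies to every quadratic $g$ with exactly $j$ negative eigenvalues. The exponent is the one familiar from polyhedral approximation of convex bodies [7], and the upper bound is a routine covering argument. The lower bound shows that no formula (3) has a better rate. For fixed $A$ and $\eta$, a sufficiently small fixed error requires exponentially many expectations in $j$.

## 3 Proof of Theorem 1

We begin with two consequences of the form (3).

**Lemma 1.** *Let $W$ be an $m$-term formula, let $P$ be a positive probability vector on a finite set $\Omega$, and fix $\xi:\Omega\to\mathbb R^{1+k}$.*

1. *For every $\chi:\Omega\to\mathbb R$ and $s>W(P)$, there is a probability vector $P'$ on $\Omega$ with at most $m+2$ atoms such that $E_{P'}[\chi]=E_P[\chi]$ and $W(P')<s$.*

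2. *If $W$ is exact and $g$ is continuous, there is a subspace $\mathcal L\subset\mathbb R^\Omega$ that contains the constants, has dimension at most $m+1$, and satisfies $V_g(P')\le V_g(P)$ for every positive $P'$ with $P'-P\perp\mathcal L$.*

*Proof.* Choose $\theta$ at which the objective in (3) is less than $s$. Let $\widetilde L_i=L_i(\theta,\xi)$ if this function is finite on $\Omega$. Otherwise let $\widetilde L_i$ be the indicator of the set where it is infinite. Every $P'$ that preserves the expectations of the $\widetilde L_i$ leaves the arguments of $\Phi$ unchanged, so $W(P')<s$. Carathéodory's theorem in $\mathbb R^{m+1}$ gives part 1.

For part 2, take $s=V_g(P)+1/n$ and let $\mathcal L_n$ be the span of $1,\widetilde L_1,\dots,\widetilde L_m$. Along a subsequence these spaces have a common dimension and converge to a space $\mathcal L$. Given $P'$ as in the statement, project $P'-P$ onto $\mathcal L_n^\perp$. For large $n$ this gives probability vectors $P_n'\to P'$ with $V_g(P_n')<V_g(P)+1/n$.

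If $Q\in\mathcal U(P')$ and $0<\tau<1$, then $(1-\tau)Q+\tau P'$ has density in $(0,b)$ and divergence at most $(1-\tau)\eta$ with respect to $P'$. It therefore belongs to $\mathcal U(P_n')$ for large $n$. Letting $n\to\infty$ and then $\tau\to0$ gives $G(E_Q[\xi])\le V_g(P)$. ∎

The next lemma makes (5) rigorous.

**Lemma 2.** *In the setting of Lemma 1(2), suppose that $Q\in\mathcal U(P)$ attains $V_g(P)$ and that $g$ is $\Lambda$-Lipschitz near $E_Q[\phi]$. Then there are $\lambda\ge0$, $\beta\in\mathbb R$ and $|\nu|\le\Lambda$ such that*
$$X=\psi-\nu\cdot\phi,\qquad F(x)=\sup_{t\in\operatorname{dom}f}\{t(x-\beta)-\lambda f(t)\}$$
*have the following properties:*

1. *$F(X)\in\mathcal L$, and the supremum defining $F(X(\omega))$ is attained at $t=(dQ/dP)(\omega)$.*

2. *$E_P[F(X)]=E_Q[X]-\beta-\lambda\eta$, and $Q$ maximizes the expectation of $X$ over $\mathcal U(P)$.*

*Proof.* Consider $(q,p,\zeta)\in\mathbb R^\Omega\times\mathbb R^\Omega\times\mathbb R^k$ with $p_\omega>0$ and $q_\omega/p_\omega\in\operatorname{dom}f$. Maximize $\sum q_\omega\psi(\omega)-\Lambda|\zeta|$ subject to

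$$\sum q_\omega=1,\quad \zeta=\sum q_\omega\phi(\omega)-E_Q[\phi],\quad p-P\perp\mathcal L,\quad \sum p_\omega f(q_\omega/p_\omega)\le\eta.$$

This is a convex program. At feasible points near $(Q,P,0)$, the objective is at most

$$G(E_q[\xi])+g(E_Q[\phi])\le V_g(P)+g(E_Q[\phi])=E_Q[\psi].$$

Thus $(Q,P,0)$ is a local, and hence global, maximizer.

The choice $q=p=P$ gives a feasible point in the interior of the domain at which the inequality is strict. By (A2) in Appendix A there are multipliers $\beta$, $\nu$, $\gamma\in\mathcal L$ and $\lambda\ge0$, with $\lambda D_f(Q,P)=\lambda\eta$, such that $(Q,P,0)$ maximizes

$$\nu\cdot\zeta-\Lambda|\zeta|+\sum_\omega\big[q_\omega(X(\omega)-\beta)-\lambda p_\omega f(q_\omega/p_\omega)-\gamma_\omega p_\omega\big].$$

This forces $|\nu|\le\Lambda$. Each bracket is positively homogeneous in $(q_\omega,p_\omega)$, so its maximum is zero. Hence $\gamma=F(X)$, with the supremum attained as claimed, and summing gives the identity in part 2. Finally, the definition of $F$ gives $E_{Q'}[X]-\beta-\lambda\eta\le E_P[F(X)]$ for every $Q'\in\mathcal U(P)$. ∎

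We next show that a rescaled neighborhood can be made nearly polyhedral. Under (SV) this is done with very rare atoms. Under (L0) it is done with one atom that can absorb almost all of the mass. Vectors $t\in\mathbb R^{M+1}$ are indexed by $0,\dots,M$, distances between them are in $\ell^1$, and $e_l$ are the unit vectors.

**Lemma 3.** *Let $M\geq 1$, $w(0+)<1$ and $\epsilon_0=(1+w(0+))/2$. Suppose one of the following:*

*a. (SV) holds, and $\Sigma=\{t\ge0:|t|_1\le1\}$.*

*b. (L0) holds, $w(0+)=0$, and $\Sigma=\{t\ge0:t_0=0,\ |t|_1\ge1\}$.*

*Then for every $\kappa>0$ there are $\epsilon\in(0,\epsilon_0]$ and a positive probability vector $\mathbf p=(p_*,p_0,\dots,p_M)$ such that*
$$T=\{(q_0,\dots,q_M)/\epsilon:\mathbf q\in\mathcal U(\mathbf p)\}$$
*lies within distance $\kappa$ of $\Sigma$ and contains a point within distance $\kappa$ of each of $e_1,\dots,e_M$.*

*Proof.* (a) Take $p_0=\dots=p_M=p$ and $\epsilon=w(p)$, and let $p\to0$. By (6) and (SV), every $t\in T$ satisfies $|t|_1\le w((M+1)p)/w(p)\to1$. Also $w(p)/p\to\infty$: this ratio is monotone, and a finite limit would give $w(2p)/w(p)\to2$. The model with $q_l=w(p)$ and constant density elsewhere therefore has $t\to e_l$.

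(b) Since $f(0)<\infty$ and $w(0+)<1$, the number $p^\sharp=\inf\{p:w(p)=1\}$ lies in $(0,1)$. Let $\bar p\uparrow p^\sharp$ and put $\epsilon=1-w(\bar p)$, so $\epsilon\downarrow0$. Take $p_1=\dots=p_M=(1-\bar p)/M$ and $p_*+p_0=\bar p$, with $p_0$ so small that $w(p_0)\le\kappa\epsilon/2$. By (6), every $t\in T$ has $t_0\le\kappa/2$ and $t_1+\dots+t_M\ge1$.

Now put mass $q=(1+\kappa/2)\epsilon$ on atom $l\geq1$, and spread the rest over $\{*,0\}$ in proportion to $\mathbf p$. The divergence of this model is

$$d_f(1-q,\bar p)+(1-\bar p)\Big[\tfrac1Mf\big(\tfrac{Mq}{1-\bar p}\big)+\big(1-\tfrac1M\big)f(0)-f\big(\tfrac q{1-\bar p}\big)\Big].$$

The bracket is $o(\epsilon)$, because $f$ has a finite right derivative at $0$. The convex function $q\mapsto d_f(1-q,\bar p)$ is at most $\eta$ at $\epsilon$ and vanishes at $1-\bar p$. So the first term is at most $\eta(1-\kappa\epsilon/2)$. The model is therefore feasible for small $\epsilon$, and it has $|t-e_l|_1\le\kappa$. ∎

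The following proposition is the main step.

**Proposition 1.** *Assume (i) and (ii) of Theorem 1, and one of the following:*

*a. (SV) holds.*

*b. (L0) holds, $w(0+)=0$, and $g(z)\ge-C(1+|z|)$ for some $C$ and all $z$.*

*Then $m(g)\ge N(g)$.*

*Proof.* Let $u\le g$ be strictly concave with distinct contact points $z_1,\dots,z_N$, where $N\ge2$. Suppose that an exact formula has $m<N$ terms.

*Step 1: The limiting geometry.* Put $v_i=(g(z_i),z_i)$. Choose $\sigma>0$ so that the points

$$v_{ij}=(v_i+v_j)/2+(\sigma,0),\qquad i<j,$$

lie strictly below the graph of $u$, and list them as $v_{N+1},\dots,v_M$. Let $\Lambda\ge1$ be a Lipschitz constant for $g$ on the unit balls about the $z_i$. For $H\in\mathbb R$ and $0<r\le1/(2\Lambda)$, set

$$v_*=(H,0),\qquad Z=\{(y,z):y\le1,\ |z|\le r\},$$

$$J(t)=\max_{\zeta\in Z}G\Big(v_*+t_0\zeta+\sum_{l=1}^Mt_l(v_l-v_*)\Big),\qquad t\ge0.$$

The maximum can be taken over the compact top face of $Z$, so $J$ is continuous. With $\Sigma$ as in the corresponding case of Lemma 3, we can choose $H$ and $r$ so that:

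- $J\le0$ on $\Sigma$, with equality only at $e_1,\dots,e_N$;
- $J(t)+|t|_1\to-\infty$ as $t\to\infty$ within distance $1$ of $\Sigma$.

In case (a), take $H=u(0)-2$ and $r$ so small that $v_*+Z$ lies strictly below the graph of $u$. For $t\in\Sigma$, the argument of $G$ is a convex combination of $v_*$, $v_*+\zeta$ and the $v_l$. The first property follows from strict concavity of $u$, and the second is vacuous.

In case (b), let $t\in\Sigma$, $\tau=|t|_1$ and $v=(y,z)=\tau^{-1}\sum t_lv_l$. Then

$$J(t)=G(v)-(\tau-1)(H-y)+g(z)-g(\tau z).$$

We have $g(z)-g(\tau z)\le C'(\tau-1)$, by local Lipschitz continuity for $\tau\le2$ and by the linear lower bound for $\tau\ge2$. For large $H$ this gives $J(t)\le G(v)-(\tau-1)$, and the first property follows as before. For $t_0\le1$ we also have $J(t)\le H+C''-(H-C'')\sum_{l\ge1}t_l$, with $C''$ independent of $H$. This gives the second property for large $H$.

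*Step 2: The baselines.* Constants in $O(\cdot)$ below depend only on the objects fixed in Step 1. Fix a small $\vartheta\in(0,1/4)$ such that

$$c_0:=1-\epsilon_0(1+\vartheta)>0.$$

By Step 1 and compactness, there is $\delta\in(0,\vartheta)$ such that, for $t\geq0$,

$$\operatorname{dist}(t,\Sigma)\le\delta,\quad J(t)+\delta|t|_1\ge0\quad\Longrightarrow\quad|t-e_i|_1\le\vartheta\text{ for some }1\le i\le N.\tag{8}$$

Take $\kappa\in(0,\delta)$ sufficiently small in terms of $\delta$, and obtain $\epsilon$, $\mathbf p$ and $T$ from Lemma 3. These now remain fixed.

Let $\mu$ be a finitely supported probability measure on $Z$ with mean zero and $\mu(\{(1,0)\})\ge1/2$. Any finite subset of $Z$ lies in the support of such a measure: give the subset a small total mass, give $(1,0)$ mass $1/2$, and balance the mean with a point near $(-1,0)$.

Let $\Omega=\{*\}\sqcup\operatorname{supp}\mu\sqcup\{1,\dots,M\}$, and let $P$ have weights $p_*$, $p_0\mu$ and $p_1,\dots,p_M$. For $h\in[-1,1]^N$, with $h_l=0$ for $l>N$, define

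$$\xi^h(*)=v_*,\qquad\xi^h(\zeta)=v_*+\zeta,\qquad\xi^h(l)=v_*+\frac{v_l+(\delta h_l,0)-v_*}{\epsilon}.$$

For $Q\in\mathcal U(P)$ put $t_0=Q(\operatorname{supp}\mu)/\epsilon$ and $t_l=Q(l)/\epsilon$. Jensen's inequality gives $t\in T$. Let $\bar\zeta\in Z$ be the conditional mean of $\zeta$ under $Q$, or $0$ if $t_0=0$. Then

$$E_Q[\xi^h]=v_*+t_0\epsilon\bar\zeta+\sum_{l\geq1}t_l(v_l-v_*)+\Big(\delta\sum_{l\geq1}h_lt_l,\,0\Big).\tag{9}$$

Since $\epsilon\bar\zeta\in Z$, it follows that

$$G(E_Q[\xi^h])\le J(t)+\delta\sum_{l\geq1}h_lt_l.\tag{10}$$

Lemma 3 also provides, for each $l\geq1$, a model $Q^l\in\mathcal U(P)$ with $|t-e_l|_1\le\kappa$ and constant density on $\operatorname{supp}\mu$. It has $\bar\zeta=0$, so

$$E_{Q^l}[\xi^h]=v_l+(\delta h_l,0)+O(\kappa).\tag{11}$$

*Step 3: Exact ties.* For $1\le i\le N$ let

$$V_i(h)=\max\{G(E_Q[\xi^h]):Q\in\mathcal U(P),\ |t-e_i|_1\le\vartheta\}.$$

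The feasible set is compact, nonempty and independent of $h$, so $V_i$ is continuous. If $h_i=1$, then (11) gives $V_i(h)\ge\delta-O(\kappa)>0$. For small $\kappa$, uniform continuity gives $J(t)\le\delta/2$ on the feasible set. Hence, if $h_i=-1$, then (10) gives $V_i(h)\le\delta/2-\delta(1-\vartheta)<0$.

By the Poincaré–Miranda theorem (A3), some $h$ makes all the $V_i(h)$ vanish. Use $\xi=\xi^h$ from now on. By (8) and (10), all models outside these $N$ feasible sets have negative objective. Thus $V_g(P)=0$, and there are maximizers $Q_1,\dots,Q_N$, where $Q_i$ has $|t-e_i|_1\le\vartheta$.

By (9), $E_{Q_i}[\phi]=z_i+O(\vartheta)$. Since the objective vanishes at $Q_i$, we obtain

$$E_{Q_i}[\xi]=v_i+O(\vartheta),\qquad Q_i(*)\ge c_0.\tag{12}$$

*Step 4: Estimates uniform in $\mu$.* Apply Lemma 2 to each $Q_i$, with the same space $\mathcal L$. This gives $\lambda_i,\beta_i,\nu_i,X_i,F_i$ with $|\nu_i|\le\Lambda$.

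Since $Q_i$ maximizes the expectation of $X_i$, we may compare it with the model (11) belonging to $v_{ij}$. This gives $(1,-\nu_i)\cdot(v_i-v_j)\ge2\sigma-O(\vartheta)$. Adding the same inequality with $i$ and $j$ exchanged shows, for small $\vartheta$, that

$$(\nu_j-\nu_i)\cdot(z_i-z_j)\ge\sigma\qquad(i\ne j).\tag{13}$$

For every $s\in(0,b)$, Lemma 2 gives

$$E_{Q_i}[X_i]-\beta_i-\lambda_i\eta\ge s(E_P[X_i]-\beta_i)-\lambda_if(s).$$

Both expectations are bounded independently of $\mu$, by (12) and because $\mu$ has mean zero. The choice $s=1$ bounds $\lambda_i$. One choice $s<1$ and one choice $s>1$ then bound $|\beta_i|$.

Put $\Gamma_i(x)=F_i(H+x)-F_i(H)$. This function is convex and nondecreasing. The density of $Q_i$ at $*$ is a subgradient of $\Gamma_i$ at $0$, and it lies in $[c_0,1/p_*]$. The density at $(1,0)\in\operatorname{supp}\mu$ is a subgradient at $1$, and it is at most $2/p_0$. Moreover, $F_i(H)\le|H-\beta_i|/p_*$, and we may take $t=c_0/2$ in the definition of $F_i(H+x)$. Hence $\Gamma_i$ is $(2/p_0)$-Lipschitz on $(-\infty,1]$, and

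$$\Gamma_i(0)=0,\qquad\Gamma_i(x)\ge c_0x\quad(0\le x\le1),\qquad\Gamma_i(x)\ge\tfrac{c_0}2x-C_1\quad(x\le0),\tag{14}$$

with $C_1$ independent of $\mu$.

The $N$ functions $F_i(X_i)$ belong to $\mathcal L$, which contains the constants and has dimension at most $m+1\le N$. Some nontrivial linear combination of them is therefore constant on $\Omega$. Subtracting its value at $*$ gives a unit vector $a\in\mathbb R^N$ with

$$\sum_{i=1}^Na_i\Gamma_i(y-\nu_i\cdot z)=0\qquad\text{for }(y,z)\in\operatorname{supp}\mu.\tag{15}$$

*Step 5: Passage to the limit.* Take a sequence of measures $\mu$ whose supports contain an increasing sequence of finite sets with union dense in $Z$. By the Arzelà–Ascoli theorem, along a subsequence $a$ and the $\nu_i$ converge, and the $\Gamma_i$ converge locally uniformly on $(-\infty,1]$. The limits satisfy (13), (14) and the Lipschitz bound. They satisfy (15) on the open set $\{y<1/2,\ |z|<r\}$.

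Choose $i$ with $a_i\ne0$. For each $j\ne i$, differentiate (15), in the sense of distributions, in the direction

$$\big(\nu_j\cdot(\nu_j-\nu_i),\ \nu_j-\nu_i\big).$$

This annihilates the $j$th term. It differentiates $\Gamma_i$ once and multiplies it by $|\nu_j-\nu_i|^2$, which is nonzero by (13). After these $N-1$ operations we find $\Gamma_i^{(N-1)}=0$ on $(-\infty,1/2)$.

So $\Gamma_i$ is a polynomial on this half-line. Being Lipschitz, it is affine. By (14), its slope is both at least $c_0$ and at most $c_0/2$, a contradiction. ∎

When (SV) fails, doubling the probability of a rare event can increase its worst-case probability by a fixed factor. This permits a more direct argument.

**Proposition 2.** *Suppose that (SV) fails and that $g$ satisfies either hypothesis of Lemma 5 in Appendix B. Then $m(g)=\infty$.*

*Proof.* There are $\epsilon>0$ and a sequence $p\to0$ along which $w(2p)\ge(1+2\epsilon)w(p)$. In particular, $w(0+)=0$. Suppose that an exact $m$-term formula exists. Apply Lemma 5 with $n=2(m+1)$, and put

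$$\Delta=\min_lG(v_0+(1+\epsilon)d_l)>0.$$

Let $P$ have mass $p$ at each point $v_0+d_l/w(p)$ and its remaining mass at $v_0$. By (6), each $Q\in\mathcal U(P)$ has mean in $v_0+\sum_l[0,1]d_l$. Hence $V_g(P)\le0$. Lemma 1(1) gives a $P'$ with at most $m+2$ atoms, the same mass at $v_0$, and $V_g(P')<\Delta/2$. Some atom $i\geq1$ then has mass $p_i'\in[2p,np]$.

Fix a small $\delta>0$. Let $Q$ have mass $q=(1+\epsilon)w(p)$ at atom $i$, density $\delta$ with respect to $P'$ at the other atoms $l\geq1$, and its remaining mass at $v_0$. With $\tau=(1+\epsilon)/(1+2\epsilon)<1$, we have $q\le\tau w(p_i')$.

If $q\ge p_i'$, then convexity, $f\geq0$ and $f(1)=0$ give

$$p_i'f(q/p_i')\le\tau p_i'f(w(p_i')/p_i')\le\tau\eta.$$

If $q<p_i'$, then $q/p_i'\in[1/n,1]$ and this term is $O(p)$. The other atoms $l\geq1$ contribute at most $npf(\delta)$ to the divergence, and the density at $v_0$ tends to $1$. Thus $Q\in\mathcal U(P')$ for small $p$ in the sequence.

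Finally, $|E_Q[\xi]-v_0-(1+\epsilon)d_i|\le\delta n\max_l|d_l|$. If $\delta$ was chosen small enough, then $V_g(P')>\Delta/2$, a contradiction. ∎

*Proof of Theorem 1.*

1. If the affine functions $a_i(z)=\nu_i\cdot z-c_i$ satisfy $\min_ia_i\le g$, then
$$V_g(P)\le\max_i\sup_{Q\in\mathcal U(P)}E_Q[\psi-a_i(\phi)].\tag{16}$$
For $\epsilon>0$, let $K$ be the closure of $\{E_Q[\xi]:Q\in\mathcal U(P)\}$, translated by $(-V_g(P)-\epsilon,0)$. It is compact and convex, and $G<0$ on it. Lemma 4 in Appendix B supplies $N$ admissible affine functions for which the right side of (16) is at most $V_g(P)+\epsilon$. Applying (A1) to each supremum gives (7).

2. If (SV) holds, use Proposition 1(a). Otherwise (L0) holds and $w(0+)=0$. Use Proposition 1(b) if $g\ge-C(1+|z|)$ for some $C$, and Proposition 2 if not. In every case $m(g)\ge N(g)$.

3. A convex $g$ has $N(g)=1$, so part 1 applies. Let $g$ be $C^1$ and nonconvex. Proposition 2 gives $m(g)=\infty$ for every divergence for which (SV) fails. Such divergences exist, so part 1 forces $N(g)=\infty$. Proposition 1(a) then gives $m(g)=\infty$ when (SV) holds as well. ∎

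## 4 Proofs of Theorems 2 and 3

*Proof of Theorem 2.* Suppose that an $m$-term formula exists. Put $n=2(m+2)$ and $x_l=100^l$ for $1\le l\le n$. For small $\epsilon>0$, choose $p_l$ with $w(p_l)=\epsilon x_l^{-r/2}$. Let $P$ have mass $p_l$ at $(\rho_l,x_l)$ and its remaining mass at $(0,0)$.

A model with masses $t_lw(p_l)$ has $E_Q[\phi^s]=\epsilon\sum_lt_lx_l^{s-r/2}$ for $s\geq1$. Its $r$th central moment equals $E_Q[\phi^r]-rE_Q[\phi]E_Q[\phi^{r-1}]$ plus terms that are products of at least three moments. Write the objective as $r\epsilon^2J_\epsilon(t)$, and choose the $\rho_l$ so that $J_\epsilon(e_l)=2$. As $\epsilon\to0$, the polynomial $J_\epsilon$ converges coefficientwise to

$$\sum_l(3t_l-t_l^2)-\sum_{i<l}c_{il}t_it_l,\qquad c_{il}=(x_l/x_i)^{r/2-1}+(x_i/x_l)^{r/2-1}>10.$$

For small $\epsilon$, the maximum of $J_\epsilon$ on $[0,1]^n$ is $2$. To see this, suppose a maximizer has two positive coordinates. The two corresponding partial derivatives are nonnegative, which gives $|t|_1\le0.6+o(1)$ and hence $J_\epsilon(t)\le1.8+o(1)$. This is impossible. So a maximizer lies on a coordinate axis, along which $J_\epsilon$ is increasing. By (6), the worst-case value at $P$ is at most $2r\epsilon^2$.

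Put $\gamma=\min\{1/4,\ \min_lw(2p_l)/w(p_l)-1\}$. We claim that $\max_lp_l/\epsilon=o(\gamma)$. For $\alpha>1$ this follows from $w(p)\sim Cp^{1-1/\alpha}$. For relative entropy, small $p$ and $w(p)\le q\le1/2$, we have

$$d_f(q,2p)\le\eta-w(p)\log2+O(p)+(q-w(p))\log(1/p).$$

Hence $w(2p)/w(p)-1\ge1/(2\log(1/p))$ for small $p$. This gives $\gamma\ge c\epsilon$, while $p_l\le e^{-c/\epsilon}$, for some $c>0$. The claim follows.

By Lemma 1(1), there is a $P'$ with at most $m+2$ atoms, with $\sum_lp_l'/p_l=n$, and with worst-case value less than $(2+\gamma/4)r\epsilon^2$. Some $p_i'\ge2p_i$, and every $p_l'\le np_l$. For small $\epsilon$, the model with mass $(1+\gamma)w(p_i)$ at atom $i$ and constant density elsewhere belongs to $\mathcal U(P')$. It has $t_i=1+\gamma$ and $t_l=o(\gamma)$ for $l\ne i$. Therefore $J_\epsilon(t)\ge2+\gamma/2-o(\gamma)$, a contradiction. ∎

*Proof of Theorem 3.* For the upper bound, cover the unit ball of the range of $\Pi$ by $m$ balls of radius $3m^{-1/j}$, with centers $x_i$ in that range. The functions $g_i(z)=g(z)+B|\Pi z-x_i|^2$ are convex, and

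$$g\le\min_ig_i\le g+9Bm^{-2/j}\qquad\text{on the unit ball}.$$

Take $W=\max_iV_{g_i}$ and use (7) with $N=1$ for each $g_i$.

For the lower bound, add a constant to $g$ so that $g(0)=B$. Set

$$n=\lceil(m+1)e^{12j}\rceil,\quad\delta=\tfrac12n^{-1/j},\quad R=\Big(\frac{4B}A+\eta\Big)\frac j{\delta^2},\quad q_0=\frac\eta R,\quad p=q_0e^{-R}.$$

Then $R\ge\max\{16j,\ 2+2\log n\}$ and $np\le q_0\le1/4$. By comparison of volumes, the ball of radius $1/2$ in the range of $\Pi$ contains $\delta$-separated points $z_1,\dots,z_n$. Let $P$ have mass $p$ at each point $(g(z_l),z_l)/q_0$ and its remaining mass at the origin.

Write the masses of $Q\in\mathcal U(P)$ at these $n$ points as $q_0\tau\pi_l$, where $\pi$ is a probability vector with entropy $S\le\log n$. The origin contributes at least $-q_0\tau$ to the relative entropy. Therefore $\tau(R+\log\tau-S-1)\le R$, which implies

$$\tau-1\le\tau(1+S)/R,\qquad\tau\le2.\tag{17}$$

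Hence $x:=E_Q[\phi]$ has $|x|\le1$, and $P\in\mathcal P_1$. By the log-sum inequality, the same calculation with $S$ replaced by $\log n$ applies to any $P'$ on these atoms that has the same mass at the origin. All such $P'$ belong to $\mathcal P_1$.

Assumption (iii) gives

$$g(z_l)\le g(x)+\nabla g(x)\cdot(z_l-x)-A|z_l-x|^2,\qquad B\le g(x)-x\cdot\nabla g(x)\le2B.$$

Combining these with (17) and the Gibbs variational inequality yields

$$\begin{aligned}G(E_Q[\xi])&\le(\tau-1)\big(g(x)-x\cdot\nabla g(x)\big)-A\tau\sum_l\pi_l|z_l-x|^2\\&\le\frac{2B\tau}R\Big(1+\log\sum_le^{-2j|z_l-x|^2/\delta^2}\Big).\end{aligned}$$

At most $(2i+3)^j$ of the $z_l$ lie within distance $(i+1)\delta$ of $x$. The last sum is thus at most $\big(\sum_{i\ge0}(2i+3)e^{-2i^2}\big)^j\le4^j$. We conclude that

$$V_g(P)\le10Bj/R.\tag{18}$$

Now let $P'$ be supported on at most $m+2$ of the atoms of $P$, with the same mass at the origin. Some $p_l'\ge e^{12j}p$. Let $Q$ have mass $\tau q_0$ at this atom, where $\tau=1+11j/R\le2$, and its remaining mass at the origin. The origin contributes a nonpositive amount to $D_f(Q,P')$, so

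$$D_f(Q,P')\le\frac{\eta\tau}R(R+\log\tau-12j)\le\eta(1+11j/R)(1-11j/R)\le\eta.$$

By concavity of $g$ on the segment from $0$ to $\tau z_l$,

$$V_g(P')\ge\tau g(z_l)-g(\tau z_l)\ge(\tau-1)g(0)=11Bj/R.\tag{19}$$

For any $m$-term formula $W$ with finite error on $\mathcal P_1$, Lemma 1(1) provides such $P'$ with $W(P')<s$ for each $s>W(P)$. By (18) and (19), its error is at least

$$\frac{Bj}{2R}\ge\frac{A\delta^2}{2(4+\eta)}.$$

Since $n\le me^{14j}$, the theorem holds with $c=e^{-28}/8$. ∎

## Appendix A: Duality and Fixed Point Results

We use the following known results.

**(A1)** If $f\in\mathcal F_1(0,b)$, $\eta>0$ and $\sup_{Q\in\mathcal U(P)}E_Q|X|<\infty$, then
$$\sup_{Q\in\mathcal U(P)}E_Q[X]=\inf_{\lambda>0,\beta\in\mathbb R}\{\beta+\eta\lambda+\lambda E_P[f^*((X-\beta)/\lambda)]\}.$$
See [1, 6] and the statement in [5, Appendix A].

**(A2)** Consider a finite-dimensional convex program with affine equality constraints, convex inequality constraints and finite optimal value. If some feasible point in the relative interior of its domain satisfies the inequalities strictly, then Lagrange multipliers exist. Every optimal solution then optimizes the Lagrangian and satisfies complementary slackness [19, Theorems 28.2 and 28.3].

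**(A3)** A continuous map $(V_1,\dots,V_N):[-1,1]^N\to\mathbb R^N$ has a zero if, for each $i$, $V_i\le0$ on $\{h_i=-1\}$ and $V_i\ge0$ on $\{h_i=1\}$ [14].

## Appendix B: Convex Sets Below a Graph

The first lemma extends the separation of a convex set from a convex epigraph; compare [2, 3].

**Lemma 4.** *Let $g$ be continuous with $N=N(g)<\infty$. Let $K\subset\mathbb R^{1+k}$ be nonempty, compact and convex, with $y<g(z)$ on $K$. Then there are affine functions $a_1,\dots,a_N$ such that $\min_ia_i\le g$ on $\mathbb R^k$ and $y\le a_i(z)$ on $K$ for each $i$.*

*Proof.* Let $\mathcal C$ be the class of differentiable, strictly concave $u\le g$ such that $y\le u(z)$ on $K$ and

$$u(z)/(1+|z|+|g(z)|)\to-\infty\qquad\text{as }|z|\to\infty.$$

This class is nonempty. Choose $R$ with $|z|\le R$ on $K$, and put

$$\bar u(z)=\max_{(y,z')\in K}\{y-A|z-z'|^2\}.$$

The function $\bar u$ is concave. It is differentiable, because a quadratic touches it from below at every point. For large $A$, compactness gives $\bar u<g$ on $\{|z|\le R+1\}$. Then $\bar u(z)+\epsilon(R^2-|z|^2)-\chi(|z|)$ belongs to $\mathcal C$ if $\epsilon>0$ is small and $\chi$ is a convex $C^1$ function that vanishes on $[0,R]$ and grows fast enough.

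Choose $u\in\mathcal C$ with the largest possible number $n\le N$ of contact points $z_1,\dots,z_n$. Let $a_i\ge u$ be its tangent at $z_i$. It suffices to prove $\min_{i\le n}a_i\le g$, since functions may be repeated. Suppose instead that $a_i(z_0)>g(z_0)$ for all $i\leq n$ at some $z_0$. This includes the case $n=0$.

For small $\epsilon>0$ and large $A$, the quadratic $\widehat u(z)=g(z_0)+\epsilon-A|z-z_0|^2$ satisfies $\sup(\widehat u-a_i)<0$ for each $i$. Let $u_1$ be the least concave majorant of $\max\{u,\widehat u\}$. It is bounded above. Tangents to $u$ at points near $z_i$ still dominate $\widehat u$, so $u_1=u$ on an open set $U$ containing the $z_i$.

The function $u_1$ is differentiable. Indeed, let $a$ and $a'$ be affine functions supporting it at the same point. Their average also supports it there. Since $u$ and $\widehat u$ decay superlinearly, the average must touch one of them somewhere, as otherwise it could be lowered. Both $a$ and $a'$ are then tangent to that function at that point, so $a=a'$.

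For $0\le t<1$, the function $u_t=(1-t)u+tu_1$ meets every requirement of $\mathcal C$ except possibly $u_t\le g$. The number $\min_{z\notin U}(g-u_t)(z)$ is attained and depends continuously on $t\in[0,1)$. It is positive at $t=0$. It is negative for $t$ near $1$, because $u_1(z_0)>g(z_0)$. At a value of $t$ where it vanishes, $u_t$ belongs to $\mathcal C$ and has more than $n$ contact points, a contradiction. ∎

**Lemma 5.** *Suppose one of the following:*

*a. $g$ is locally Lipschitz, and there is no $C$ with $g(z)\ge-C(1+|z|)$ for all $z$.*

*b. $g$ is $C^1$ and not convex.*

*Then for all $n\geq1$ and $\epsilon>0$ there are $v_0,d_1,\dots,d_n\in\mathbb R^{1+k}$ such that*
$$G\le0\ \text{ on }\ v_0+\sum_{l=1}^n[0,1]d_l,\qquad G(v_0+(1+\epsilon)d_l)>0\ \text{ for each }l.$$

*Proof.* (a) Normalize $g(0)=0$ and take $v_0=0$. Suppose that $d_1,\dots,d_{l-1}$ have been chosen, and let $\varrho>0$ bound $|z|$ on $\sum_{i<l}[0,1]d_i$. The function

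$$\sigma(R)=\sup\{(g(s)-g(s+x))^+/|x|:|s|\le\varrho,\ 0<|x|\le R\}$$

is finite, nondecreasing and unbounded.

We claim that $-g(x)>\sigma(R)|x|$ for some $R$ and some $|x|\le(1+\epsilon)R$. Suppose not, and take $R\ge2\varrho/\epsilon$, $|s|\le\varrho$ and $R<|x|\le(1+\epsilon/2)R$. Then $g(s)-g(s+x)\le C+\sigma(R)(|x|+\varrho)$, where $C=\max_{|s|\le\varrho}|g(s)|$. Hence

$$\sigma((1+\epsilon/2)R)\le(1+\varrho/R)\sigma(R)+C/R.$$

Iterating along a geometric sequence shows that $\sigma$ is bounded, which proves the claim.

Put $d_l=(-\sigma(R)|x|,\ x)/(1+\epsilon)$. Then $G((1+\epsilon)d_l)>0$. By the definition of $\sigma$, we have $G(v+td_l)\le G(v)\le0$ for $v\in\sum_{i<l}[0,1]d_i$ and $0\le t\le1$.

(b) On some segment $g$ exceeds its chord. Let $e$ be the direction of the segment, and let $z_0$ be the last point at which this excess is maximal. Then

$$\gamma(s)=g(z_0)+s\nabla g(z_0)\cdot e-g(z_0+se)$$

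has $\gamma(0)=\gamma'(0)=0$ and is positive for small $s>0$.

Let $s_l>0$ be the first maximizer of $\gamma(s)/s$ on a small interval $(0,\bar s_l]$, and put $x_l=s_l/(1+\epsilon)$. Choose $\sigma_l$ with

$$\max_{0<x\le x_l}\gamma(x)/x<\sigma_l<\gamma(s_l)/s_l.$$

Since $\gamma'$ is continuous, there is $\varrho_l>0$ such that

$$\gamma(s+x)-\gamma(s)\le\sigma_lx\qquad\text{for }0\le x\le x_l,\quad 0\le s\le\varrho_l.$$

Make these choices for $l=1,\dots,n$ in turn, with the $\bar s_l$ so small that $\sum_{i>l}x_i\le\varrho_l$. Telescoping gives $\gamma(\sum t_lx_l)\le\sum\sigma_lt_lx_l$ for $t\in[0,1]^n$.

Set $v_0=(g(z_0),z_0)$ and $d_l=x_l(\nabla g(z_0)\cdot e-\sigma_l,\ e)$. Then

$$G\Big(v_0+\sum_lt_ld_l\Big)=\gamma\Big(\sum_lt_lx_l\Big)-\sum_l\sigma_lt_lx_l.$$

This is nonpositive on $[0,1]^n$ and positive at $t=(1+\epsilon)e_l$. ∎
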